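# iSLIP with o(N) Iterations Can Be Unstable at Vanishing Load

Claude

*Autonomous unpublished manuscript*

## Abstract

An $N\times N$ input-queued switch that uses a maximal matching in every slot is stable at all loads below $1/2$. The algorithm QPS-1 obtains the same guarantee in one iteration by using queue lengths. The classical iterative algorithms, iSLIP and PIM, ignore queue lengths and are normally stopped after at most about $\log_2N$ iterations. We ask what they can guarantee when stopped early.

We prove that, whenever $N>256r$, there is Bernoulli i.i.d. traffic of load $16\sqrt{r/N}$ under which the backlog of iSLIP with $r$ iterations tends to infinity almost surely, from every initial state. So iSLIP needs $\Theta(N)$ iterations to guarantee any constant throughput. For Markovian traffic, which may include correlated batches, we show that its guaranteed throughput is $\Theta(r/N)$ for all $r\le N$. For the same traffic class, PIM has a sharp threshold at $\ln N/\ln\ln N$ iterations: its guaranteed throughput tends to $0$ below the threshold and is at least $1/2-o(1)$ above it. The instability results use specially constructed traffic.

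## 1. Introduction

In each time slot, the scheduler of an input-queued switch must match input ports to output ports. It has very little time to do so. Practical schedulers therefore let the ports exchange messages for a small number $r$ of iterations and then use whatever matching has been formed. The basic design question is how large $r$ must be for the queues to stay stable.

### 1.1 Iterative Algorithms That Stop Early

The best-known algorithms of this kind are PIM [1], which resolves contention at random, and iSLIP [9], which replaces the random choices by round-robin pointers. Run to completion, both produce a maximal matching, and so are stable at every load below $1/2$ [6, 13]. For iSLIP, completion can take $N$ iterations. The accepted practice is to run about $\log_2N$, since the pointers tend to drift apart and then seldom collide. Simulations support this: on the usual benchmarks iSLIP sustains loads of about 80% or more [11, 14].

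Gong, Xu, Liu and Maguluri [7] proved that one iteration of queue-proportional sampling (QPS-1) already gives the 50% guarantee. They point out that the earlier iterative algorithms need up to $N$ iterations to inherit that guarantee through maximality. But QPS-1 itself shows that a matching need not be maximal to be good. This leaves open whether iSLIP with a few iterations lacks a guarantee, or only a proof of one.

### 1.2 How Many Iterations Does a Guarantee Cost?

We show that it lacks a guarantee. Write iSLIP-$r$ and PIM-$r$ for the two algorithms with $r$ iterations per slot.

Our main result (Theorem 1) is that iSLIP-$r$ is unstable under a suitable Bernoulli i.i.d. traffic of load $O(\sqrt{r/N})$. With $\log_2N$ iterations, or any $o(N)$ iterations, this load tends to zero. With one iteration, a $48\times48$ switch can already be unstable at any load above $1/3$. The cause is a periodic orbit in which the pointers stay synchronized forever and every port is idle most of the time.

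We then turn to Markovian traffic, the more general setting treated in [7]. There we determine the guaranteed throughput of iSLIP-$r$ up to a constant factor (Theorem 2). We also determine the number of iterations that PIM needs, up to a factor $1+o(1)$ (Theorem 3). The resulting comparison is as follows.

| Algorithm | Iterations needed for a constant throughput guarantee under Markovian traffic |
|---|---|
| QPS | $1$ (from [7]) |
| PIM | $(1+o(1))\ln N/\ln\ln N$ |
| iSLIP | $\Theta(N)$, even if the traffic is Bernoulli i.i.d. |

In the worst case, then, replacing the randomness of PIM by pointers raises the required number of iterations exponentially.

Section 2 gives the model and Section 3 the algorithms. Sections 4 and 5 treat i.i.d. and Markovian arrivals. Section 6 gives numerical examples, Section 7 discusses related work, and Section 8 concludes. Three supporting proofs are in the appendices.

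## 2. Background on Crossbar Scheduling

### 2.1 Input-Queued Crossbar Switch

Inputs and outputs are each numbered $0,\dots,N-1$ and ordered cyclically. Input $i$ keeps a virtual output queue (VOQ) for each output $j$. We identify this VOQ with the edge $e=(i,j)$ and write $q_e(t)$ for its length at the start of slot $t$.

In slot $t$ the scheduler chooses a matching $D(t)$ of nonempty VOQs, viewed as a 0-1 matrix. With $A(t)$ the matrix of arrivals,
$$Q(t+1)=Q(t)-D(t)+A(t).$$
We write $\|Q\|=\sum_eq_e$. A packet that arrives in slot $t-1$ is said to be *supplied for slot $t$*.

### 2.2 Traffic and Guaranteed Throughput

Let $\Lambda=(\lambda_{ij})$ be the matrix of arrival rates. Its *load* $\rho$ is its largest row or column sum.

*Bernoulli traffic* is i.i.d. over slots and has two standard versions. In one, each VOQ independently receives a packet with probability $\lambda_{ij}$. In the other, each input $i$ independently receives at most one packet, and receives one for output $j$ with probability $\lambda_{ij}$. Our results hold for both.

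*Markovian traffic* has $A(t)=f(X(t))$, where $X$ is a finite, irreducible, aperiodic Markov chain and $f$ takes values in the nonnegative integer matrices. This includes Bernoulli traffic. It also allows batches and correlation between VOQs.

The switch is *stable* if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E\|Q(t)\|<\infty$ from every initial state. The *guaranteed throughput* $\rho^*$ of an algorithm is the supremum of those $\rho$ such that it is stable under all Markovian traffic of load less than $\rho$. Clearly $\rho^*\le1$.

## 3. The iSLIP-r and PIM-r Algorithms

Both algorithms start each slot with the empty matching and run $r$ iterations of two phases.

**Granting phase.** Each unmatched output considers the unmatched inputs that hold a packet for it. If there are any, it sends a grant to one of them.

**Accepting phase.** Each input that receives grants accepts one, and that pair is added to the matching.

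In PIM-$r$, all choices are uniform and independent.

In iSLIP-$r$, each port has a pointer and chooses the first candidate in cyclic order from that pointer. If $i$ and $j$ are matched in the *first* iteration, the pointer of output $j$ moves to $i+1$ and the pointer of input $i$ moves to $j+1$, modulo $N$. As specified in [9], pointers move at no other time. The state of the switch consists of the queue lengths and the pointers.

## 4. Throughput Analysis under i.i.d. Arrivals

Throughout this section, fix integers $r\ge1$ and $k\ge2$, and assume
$$N\ge 2k(k+2)(8r-7).$$
Put $u=2/(k+2)$ if $r=1$, and $u=4/(k+2)$ if $r\ge2$. We show that iSLIP-$r$ can be unstable at any load above $u$.

### 4.1 Preliminaries

Let $G$ be a bipartite graph of VOQs, and give each edge a residue modulo a period $P$. In the slots with that residue, we call the edge and its two ports *scheduled*.

The *target* of an output of $G$ in slot $t$ is the input with which it is next scheduled, in slot $t$ or later. An output of $G$ that is not scheduled is *waiting*. We call the assignment a *timetable* if it has two properties.

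- **(T1)** The edges at each port have distinct residues. As time advances, the port is scheduled with its neighbors in the cyclic order of their indices.
- **(T2)** In every slot, the target of every waiting output is scheduled with some other output.

The pointers are *on time* in slot $t$ if each port of $G$ points one past the neighbor with which it was last scheduled before $t$. The first fact restates (T1).

**Fact 1.** *If the pointers are on time, each port scans its neighbors in the order in which it is next scheduled with them.*

**Fact 2.** *Suppose that in slot $t$ the pointers are on time, the VOQs outside $G$ are empty, and the scheduled VOQs are nonempty. Suppose also that every waiting output with a nonempty VOQ sends its first grant to a scheduled input. Then the first iteration matches exactly the scheduled edges, and the pointers are on time in slot $t+1$.*

Indeed, by Fact 1 each scheduled output grants to its target, and each scheduled input prefers that grant to all others. No unscheduled input receives a grant. By (T2), the last hypothesis holds for any waiting output whose VOQ at its target is nonempty.

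Call the switch *locked* if the pointers are on time and the nonempty VOQs are exactly the edges of $G$. By Fact 2, a locked switch stays locked until a VOQ of $G$ empties or a packet arrives outside $G$. While it is locked, $D(t)$ depends only on $t\bmod P$.

### 4.2 Why Can the Pointers Stay Synchronized?

In a locked switch, each output visits its inputs in cyclic order and stays at each until it is accepted in a first iteration. A crowd of outputs at one input leaves at the rate of one per slot. This is the usual reason why the pointers spread out.

However, two such streams can arrive at the same input together. One passes through and the other is held up. If their roles alternate, both streams spend most of their time waiting, and the crowds keep forming again.

Later iterations would normally match the waiting outputs elsewhere. We prevent this by placing a line of extra inputs just ahead of each crowd. All members of the crowd then grant to the same input of the line, and an iteration serves only one of them. This leads to the following lemma.

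**Lemma 1.** *There is a timetable on the $N\times N$ switch such that, while the switch is locked, iSLIP-$r$ matches each port in at most $uP$ slots per period.*

### 4.3 Proof of Lemma 1

Put
$$L=2r-1,\qquad B=kL,\qquad P=(k+2)B.$$

**Streams.** We use $2P$ outputs $(\sigma,x)$, where $\sigma\in\{0,1\}$ is the *stream* and $0\le x<P$. Output $(\sigma,x)$ has index $\sigma P+x$.

The inputs form layers $s=0,\dots,2k-1$, which every output visits in turn. Stream $\sigma$ is *slow* in layer $s$ if $\sigma\equiv s\pmod2$, and *fast* otherwise. An output spends $L$ slots in a layer where it is fast and $B+L$ slots in a layer where it is slow. A full trip thus takes $2kL+kB=P$ slots.

Output $(\sigma,x)$ enters layer $0$ in the slots congruent to $x$ modulo $P$. It therefore enters layer $s$ in the slots congruent to $x+\tau_{\sigma,s}$, for an offset satisfying
$$\tau_{\sigma,s}\equiv sL\pmod B.\tag{1}$$

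**Hubs.** Layer $s$ contains $k+2$ inputs called *hubs*. Hub $w$, for $0\le w\le k+1$, *opens* in the slots $t_0\equiv sL+wB\pmod P$. It is joined to the outputs that enter the layer in slots $t_0,\dots,t_0+B-1$.

By (1), and because $B$ divides $P$, these outputs form one block of $B$ consecutive indices in each stream. Output $(\sigma,x)$ enters in slot $t_0+(x\bmod B)$.

A fast output is scheduled with its hub in the slot in which it enters. A slow output is scheduled with its hub $B$ slots after it enters. So the hub is scheduled exactly in slots $t_0,\dots,t_0+2B-1$. It serves the fast block and then the slow block, each in increasing order.

**Lines.** In layer $s$, cut each stream, viewed cyclically, into $k+2$ *windows* of $B$ consecutive outputs. Place the cuts so that $(\sigma,x)$ has *position*
$$\pi_s(x)=\bigl(x-L\lfloor s/2\rfloor\bigr)\bmod B$$
in its window. The even positions of a window form one *team* and the odd positions another.

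Each team has its own *line* of $L-1=2r-2$ inputs, each joined to every member of the team. An output is scheduled with the $\ell$-th input of its line $\ell$ slots after it is scheduled with its hub. When $r=1$ there are no line inputs.

Number the inputs layer by layer, with the hubs of a layer first and each line in order. There are $2k(k+2)(1+4(2r-2))=2k(k+2)(8r-7)$ inputs and $2k(k+2)(2r-1)$ outputs, so the construction fits in the switch.

**This is a timetable.** An output meets its inputs in increasing order during each trip. A hub meets two disjoint intervals of indices, each in increasing order. A line input meets its team in order of position, which is the cyclic order of their indices. This proves (T1).

An output waits only during its first $B$ slots in a layer where it is slow. Its target is then its hub, which is scheduled in all those slots. This proves (T2).

**The later iterations.** Consider a slot in which the switch is locked. After the first iteration, the unmatched outputs of $G$ are the waiting ones. Each scans its hub, which is already matched, and then its line.

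The members of a window are scheduled with their hubs in consecutive slots, in order of position. Hence no two members of a team are scheduled with their hubs in adjacent slots. It follows that no two adjacent inputs of a line are scheduled together. So at least $r-1$ inputs of every line are unmatched after the first iteration.

By induction on the iteration, the following holds in each of iterations $2,\dots,r$. All unmatched members of a team that are waiting in the team's layer grant to the first unmatched input of its line, and there are no other grants. Each line loses at most one input per iteration, so an unmatched input is always available. By Fact 1, that input accepts the granting member with the smallest position.

Thus, in each team, the later iterations match the $r-1$ waiting members with the smallest positions, or all of them if there are fewer.

**Counting at the inputs.** A hub is matched in exactly $2B$ slots per period. A line input is matched only while some member of its window is in the layer. This happens during at most $(B-1)+(B+L)\le3B$ slots per period.

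**Counting at the outputs.** An output has $2kL=2B$ first-iteration matches per period. For $r=1$ these are all its matches, and $2B=uP$.

Now let $r\ge2$, and consider an output that is slow in layer $s$ and has position $\pi$ there. Suppose $\pi\ge2r-2$. While it and its teammate at position $\pi-(2r-2)$ are both waiting, $r-1$ waiting teammates are ahead of it, so it stays unmatched. That teammate stops waiting $2r-2$ slots before it does. Hence it has at most $2r-2$ later-iteration matches in this layer.

If instead $\pi<2r-2$, it has at most $B$ such matches. Over its $k$ slow layers, its positions are $(x-mL)\bmod kL$ for $m=0,\dots,k-1$, and exactly one of these is less than $L$. Its total number of matches per period is therefore at most
$$2B+B+k(2r-2)\le4B=uP.\qquad\blacksquare$$

### 4.4 Throughput Analysis

We also need the switch to be able to reach a locked state. The following lemma is proved in Appendix A.

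**Lemma 2.** *Take the timetable of Section 4.3 and any integer $M\ge1$. Start with empty queues and arbitrary pointers. Some finite sequence of arrivals leads to a locked state in which every VOQ of $G$ holds at least $M$ packets. The sequence uses only edges of $G$ and brings at most one packet to each input per slot.*

**Theorem 1.** *Let $r,k,N,u$ be as fixed at the start of this section, and let $u<\rho<1$. There is a rate matrix of load $\rho$ such that, under Bernoulli traffic with these rates, iSLIP-$r$ satisfies $\|Q(t)\|\to\infty$ almost surely from every initial state. Moreover, with positive probability every VOQ of positive rate grows linearly.*

*Proof.* Let $\mu_e$ be the fraction of slots in which $e$ is served while the switch is locked. It is positive on $G$ and zero elsewhere. By Lemma 1, the matrix $(\mu_e)$ has load at most $u$. Scale it to a matrix $\Lambda$ of load $\rho$. Then $\mu_e<\lambda_e<1$ on $G$. Since $\rho<1$, every arrival matrix supported on $G$ with at most one packet per input has positive probability, in both versions of Bernoulli traffic.

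Start from a locked state with at least $M$ packets in each VOQ of $G$. Until some VOQ empties, $e$ is served at most $\mu_et+P$ times in $t$ slots. By the strong law of large numbers,
$$\inf_{t\ge0}\Bigl(\sum_{t'<t}A_e(t')-\mu_et\Bigr)>-\infty\qquad\text{almost surely, for every }e\in G.$$
So for large $M$, with probability at least $1/2$, no VOQ of $G$ ever empties. On this event, almost surely $q_e(t)/t\to\lambda_e-\mu_e>0$ for all $e\in G$.

Now start from any state. A nonempty switch serves at least one packet per slot, so a finite run of slots without arrivals empties it. Lemma 2 then leads to a locked state with $M$ packets per VOQ of $G$. Both steps have positive probability, which proves the claim about linear growth.

The state is a Markov chain on a countable set. We have shown that from each state there is a positive probability of returning only finitely often. Hence every state is transient, and every finite set of states is almost surely visited finitely often. The sets $\{\|Q\|\le n\}$ are finite, so $\|Q(t)\|\to\infty$ almost surely. $\blacksquare$

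**Corollary 1.** *If $N>256r$, the conclusion of Theorem 1 holds at load $16\sqrt{r/N}$. Consequently, if iSLIP-$r$ is stable under all Bernoulli traffic of load at most $c$, where $0<c<1$, then $r\ge c^2N/256$.*

*Proof.* Take $k=\lfloor\sqrt{N/(16r)}\rfloor-1\ge3$. Then $2k(k+2)(8r-7)\le16r(k+1)^2\le N$, and $u\le4/(k+2)<16\sqrt{r/N}<1$. $\blacksquare$

**Remark.** A fixed speedup does not remove the orbit. If the scheduler and crossbar run $c$ times per slot, the locked service rates are multiplied by $c$. For $cu<\rho<1$, the same proof gives linear growth with positive probability from a locked initial state with long queues. We make no claim about other initial states in that setting.

## 5. Throughput Analysis under Markovian Arrivals

### 5.1 Preliminaries

Our lower bounds on throughput use a form of the weak departure inequality of [7]. The proof, in Appendix B, is the quadratic drift argument of [7, 13].

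**Lemma 3.** *Let $W$ be a symmetric nonnegative matrix indexed by VOQs, and let $\kappa>0$. Suppose that in every slot, conditionally on the history,*
$$\mathbf E\Bigl[\sum_eq_e(t)\,(WD(t))_e\Bigr]\ge\kappa\|Q(t)\|.\tag{2}$$
*Then the switch is stable under any Markovian traffic with $\max_e(W\Lambda)_e<\kappa$.*

Let $W^0_{ef}=1$ if $e$ and $f$ share a port, including $e=f$, and $W^0_{ef}=0$ otherwise. Then $(W^0\Lambda)_e\le2\rho$. Lemma 1 of [7] states that QPS-1 satisfies (2) with $W=W^0$ and $\kappa=1$. So QPS-1 has $\rho^*\ge1/2$ under our definitions as well.

### 5.2 Throughput Analysis of iSLIP

**Theorem 2.** *For all $N$ and $r$, the guaranteed throughput of iSLIP-$r$ under Markovian traffic satisfies*
$$\frac{r}{N+2r}\le\rho^*\le\frac{13r}{N}.$$

*Proof of the lower bound.* If both ports of a nonempty VOQ end a slot unmatched, then every iteration added an edge, so the matching has at least $r$ edges. Thus (2) holds with $W_{ef}=W^0_{ef}+1/r$ and $\kappa=1$. Since $(W\Lambda)_e\le2\rho+N\rho/r$, Lemma 3 gives the bound.

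*Proof of the upper bound.* We may assume $N>13r$. Put $K=\lfloor N/2\rfloor$ and $S=\lfloor N/(2r)\rfloor$, so that $K\ge\max(r,2)$ and $S\ge2$.

We use $S$ groups of $r$ consecutive inputs, followed by one input $v$. The outputs, in increasing order, are $K$ *blockers* $c_1,\dots,c_K$, then $r-1$ *helpers* for each group, and finally one output $z$. These ports fit in the switch. We will overload the VOQ $(v,z)$, starting from empty queues.

A *cycle* consists of one phase for each group. Consider the phase of a group with inputs $i_1<\dots<i_r$ and helpers $h_2<\dots<h_r$. It begins with every VOQ except possibly $(v,z)$ empty, and it has three parts.

*Setup (one slot).* Supply one packet to $(v,z)$ and one to each $(i_l,c_l)$. For each $l\ge2$, also supply one packet to the VOQ from the $l$-th input of the cyclically next group to $h_l$.

The nonempty VOQs form a matching, so all are matched in the first iteration. Afterwards each helper scans $i_1,\dots,i_r$ in that order, and $z$ scans $i_1,\dots,i_r,v$. Input $i_l$ scans $c_{l+1},\dots,c_K,h_2,\dots,h_r,z$ in that order.

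*Blocking ($K-1$ slots).* For the first of these slots, supply one packet to each of
$$(i_1,c_m)\ \ (m\ge2),\qquad(i_l,h_m)\ \ (1\le l\le m,\ m\ge2),\qquad(i_l,z)\ \ (1\le l\le r).$$
For each remaining slot, supply one packet to each $(i_l,h_l)$ with $l\ge2$.

In the first iteration of each slot, every output with a nonempty VOQ grants to $i_1$, which accepts the next blocker. In iteration $l\ge2$, the outputs $h_l,\dots,h_r,z$ grant to $i_l$, which accepts $h_l$. Only the pointers of $i_1$ and of that blocker move, so the pattern repeats. Output $z$ stays unmatched throughout.

*Flushing ($3r$ slots).* Supply nothing to the group. At most $r$ outputs now have nonempty VOQs, so the matchings are maximal. A packet for a helper shares a port with at most $2r-2$ other packets, so it leaves within $2r-1$ slots. After that, only $z$ has nonempty VOQs, and it visits all of them within $r+1$ slots. The phase therefore ends with every VOQ except possibly $(v,z)$ empty.

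During each phase, after the setup slot, supply $3r+1$ further packets to $(v,z)$. This does not affect the argument above. Between cycles, insert a geometric number of idle slots with mean one. The traffic is then Markovian, and the idle state makes the chain aperiodic.

A phase lasts $K+3r$ slots. In a phase, each of $v$, $z$ and the blockers is offered at most $4r+2$ packets. Its load is thus at most $6r/K\le13r/N$. Every other port is offered at most $K+r+1$ packets per cycle, so its load is at most $1/S\le4r/N$.

In each cycle, $(v,z)$ receives $S(3r+2)$ packets. It can be served only in $S(3r+1)$ slots and in the idle slots. Its mean gain per cycle is at least $S-1>0$, so the switch is not stable. $\blacksquare$

### 5.3 Throughput Analysis of PIM

We begin with a guarantee for a single slot. The idea, that an output either is likely to be matched or loses most of its neighbors, is used in [2]. The exact bound below is what locates the threshold.

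**Lemma 4.** *Let $N\ge2$. For any nonempty VOQ, the probability that PIM-$r$ leaves both of its ports unmatched is at most $(1-N^{-1/r})^r$.*

*Proof.* Let $j$ be the output of the VOQ. Let $d_l$ be the number of inputs that hold a packet for $j$ and are unmatched after $l$ iterations. For $\theta>0$, put $Z_l=d_l^\theta$ if $j$ is then unmatched, and $Z_l=0$ otherwise. The event in question implies $Z_r\ge1$.

Suppose $Z_l>0$, and reveal the grants of all other outputs in iteration $l+1$. Let $y$ be the fraction of the $d_l$ inputs that receive none of those grants. The rest become matched, so $d_{l+1}\le yd_l$. With probability $y$, output $j$ picks an input with no other grant and is accepted. So the conditional mean of $Z_{l+1}$ is at most $(1-y)y^\theta Z_l$.

The factor $(1-y)y^\theta$ is largest at $y_*=\theta/(1+\theta)$. Choose $\theta$ so that $y_*=N^{-1/r}$. Then
$$\mathbf P(Z_r\ge1)\le N^\theta(1-y_*)^ry_*^{r\theta}=(1-N^{-1/r})^r.\qquad\blacksquare$$

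For the upper bound on throughput, we use a graph on which PIM clears only about one level per iteration. Let $K$ be a positive integer with $K\ge32r\ln(80K)$. Put $b=80K$ and $n_l=b^{r+1-l}$ for $1\le l\le r$.

A *ladder* has disjoint input sets $H_l$ of size $n_l$, disjoint output sets $O_l$ of size $Kn_l$, and one further output $z$. Each output of $O_m$ is joined to all of $H_1\cup\dots\cup H_m$. Output $z$ is joined to every input of the ladder. Appendix C proves the following.

**Lemma 5.** *Suppose that all VOQs of a ladder are nonempty, and that $z$ is its only port that may have other nonempty VOQs. For each $l$, PIM-$r$ matches $z$ into $H_l$ with probability at most $5/K$. It matches $z$ to any given input outside the ladder with probability at most $1/K$.*

**Theorem 3.** *For all $N\ge2$ and $r\ge1$, the guaranteed throughput of PIM-$r$ under Markovian traffic satisfies*
$$\tfrac12\Bigl(1-\bigl(1-N^{-1/r}\bigr)^r\Bigr)\le\rho^*\le2700\,N^{-1/(r+2)}\ln N.$$
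*The upper bound is witnessed by batch arrivals that are i.i.d. over slots but correlated between VOQs.*

*Proof.* By Lemma 4, (2) holds with $W=W^0$ and $\kappa=1-(1-N^{-1/r})^r$. Lemma 3 gives the lower bound.

For the upper bound, we may assume $N^{1/(r+2)}>2700\ln N$. Put $K=\lfloor N^{1/(r+2)}/80\rfloor$. Then $K\ge32\ln N\ge32r\ln(80K)$. Take $K$ ladders that share only $z$, and one further input $v$. They use at most $2K^2b^r+1\le b^{r+2}\le N$ ports on each side. We start from empty queues and send traffic only to the ladders and to $(v,z)$.

For an edge $e$ of a ladder, define
$$\mu_e=\frac1{\max(|H_l|,|O_m|)}\ \text{ if }e\in H_l\times O_m,\qquad\mu_e=\frac5{Kn_l}\ \text{ if }e\in H_l\times\{z\}.$$
Suppose all VOQs of a ladder are nonempty. Then the graph of nonempty VOQs is invariant under permutations within each $H_l$ and each $O_m$ of that ladder. By this symmetry and Lemma 5, each of its edges $e$ is served with probability at most $\mu_e$, whatever the state of the other ladders. Within one ladder, the $\mu_e$ sum to $5r/K$ at $z$ and to at most $r+1$ at any other port.

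Let $T$ be a large integer such that every $T\mu_e$ is an integer. In each slot, with probability $(\ln K)/T$, a uniformly random ladder receives a *batch* of $2T\mu_e$ packets on each of its edges $e$. Independently, $(v,z)$ receives a packet with probability $4/K$.

The load at $z$ is $(10r\ln K+4)/K$, and every other port has a smaller load. Since $\ln K\ge4$ and $K\ge N^{1/(r+2)}/160$, the load is at most
$$\frac{11\ln N}{K}\le1760\,N^{-1/(r+2)}\ln N.$$

Say that a batch *fails* if some VOQ of its ladder is empty in one of the next $T$ slots. Until that happens, $e$ is served with conditional probability at most $\mu_e$ per slot. By Azuma's inequality, the failure probability tends to zero as $T\to\infty$, uniformly in the state. Fix $T$ so that it is at most $1/(K\ln K)$.

Consider a slot $t\ge T$. The probability that the preceding $T$ slots contain no batch is at most $1/K$. The probability that they contain a batch that fails is also at most $1/K$. Outside these events, some ladder has all its VOQs nonempty in slot $t$. In any such state, Lemma 5 shows that $(v,z)$ is served with probability at most $1/K$.

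So $(v,z)$ is served with probability at most $3/K$, while its arrival rate is $4/K$. Its mean length grows linearly, and the switch is not stable. $\blacksquare$

**Corollary 2.** *Fix $0<\eta<1$ and let $N\to\infty$. Under Markovian traffic, PIM-$r$ has $\rho^*\to0$ if $r\le(1-\eta)\ln N/\ln\ln N$. It has $\rho^*\ge1/2-o(1)$ if $r\ge(1+\eta)\ln N/\ln\ln N$.*

*Proof.* In the first case, $N^{1/(r+2)}\ge(\ln N)^{1+\eta}$ for large $N$. In the second case, $N^{1/r}\le(\ln N)^{1/(1+\eta)}$, so $rN^{-1/r}\to\infty$. Hence $(1-N^{-1/r})^r\le\exp(-rN^{-1/r})\to0$. $\blacksquare$

## 6. Numerical Examples

The following values come from Theorem 1, not from simulation. In each row, every load between the last entry and $1$ is unstable for some Bernoulli traffic.

| Iterations $r$ | $k$ | Ports $N$ | Load $u$ |
|---|---|---|---|
| 1 | 3 | 30 | $2/5$ |
| 1 | 4 | 48 | $1/3$ |
| 1 | 10 | 240 | $1/6$ |
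| 1 | 21 | 966 | $2/23$ |
| 2 | 7 | 1134 | $4/9$ |
| 4 | 7 | 3150 | $4/9$ |

For $r=1$, the traffic is uniform on a $2k$-regular graph. Under Markovian traffic, Theorem 2 shows that iSLIP with $\log_2N$ iterations guarantees less than 41% at $N=256$ and less than 13% at $N=1024$.

These results do not conflict with the good performance of iSLIP in simulations. Theorem 1 uses a particular pattern of zero rates, chosen to fit the port numbering. It also gives no useful bound on how long the switch takes to become overloaded, and that time may be extremely long.

## 7. Related Work

**Bad traffic for round-robin schedulers.** McKeown [9] identified pointer synchronization as the weakness of plain round-robin matching and designed the update rule of iSLIP to break it. He also observed that iSLIP can fail under admissible nonuniform traffic. The closest earlier work known to us is that of Chang, Lee and Jou [5], who give a small example in which periodic traffic traps the pointers in a mode with throughput $2/3$. Mneimneh and Siu [12] prove constant lower bounds on the speedup needed by classes of priority algorithms. We know of no earlier result in which the guaranteed throughput of iSLIP tends to zero. Comparing arrival rates with the service rates of permanently nonempty queues is a standard way to prove instability; see, for example, [10].

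**Throughput guarantees.** The 50% guarantee for maximal matchings is due to Dai and Prabhakar [6]. Neely [13] gave a quadratic Lyapunov analysis that covers bursty traffic. Gong et al. [7] showed that a departure inequality in expectation suffices, and Lemma 3 restates their method with a general matrix $W$.

**Distributed matching.** PIM reaches a maximal matching in $O(\log N)$ expected iterations [1]. Bar-Yehuda et al. [2] obtain constant-factor approximate matchings in $O(\log\Delta/\log\log\Delta)$ rounds on graphs of maximum degree $\Delta$. Kuhn, Moscibroda and Wattenhofer [8] prove lower bounds for local algorithms using layers of geometrically changing size. Our ladder borrows that idea. Those results concern a single graph rather than the stability of queues.

**Instability at low load.** FIFO networks can be unstable at arbitrarily small load, in both stochastic [4] and adversarial [3] models. Those examples rely on long routes through many queues. In Theorem 1 each packet visits a single queue, and it is the pointers that travel along long routes.

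## 8. Conclusion

Even under Bernoulli i.i.d. traffic, iSLIP needs a number of iterations linear in $N$ to guarantee any constant throughput. Under Markovian traffic its guarantee is $\Theta(r/N)$ for $r\le N$, while PIM needs $(1+o(1))\ln N/\ln\ln N$ iterations for a constant guarantee. The advantage of QPS-1 over these two algorithms is therefore real and grows without bound.

Two questions remain open for Bernoulli traffic. For iSLIP-$r$ with $r\le N$, our bounds place the worst-case stability threshold between the orders $r/N$ and $\sqrt{r/N}$. For PIM, we do not know whether a constant number of iterations guarantees a constant throughput.

## Appendix A. Proof of Lemma 2

The *stock* of a VOQ in a slot is the number of packets left after that slot's departures and before its arrivals. To *hold* a VOQ of $G$ means the following. If its stock is zero, we supply one packet for each slot in which it is scheduled. If its stock is positive, we supply one packet for each slot in which it is served. The second rule is not circular, because adding a packet to a nonempty VOQ does not change the matching.

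As long as the first iteration follows the timetable, holding keeps a stock constant. It uses an input's one arrival for a slot only if the input serves a held VOQ in that slot.

Call an output of $G$ *empty* if all its stocks are zero, and *full* if all its stocks in $G$ are positive.

**Setting the pointers.** Starting from empty queues, hold every VOQ of $G$ for one period. In each slot the nonempty VOQs form a matching, so the first iteration serves them all. At the end, the pointers are on time and every output is empty.

**Topping up.** Suppose that every output is empty or full, and hold all VOQs. By Fact 2, the first iteration follows the timetable.

The argument of Section 4.3 still confines the later iterations to the lines of waiting outputs, since every waiting output with a nonempty VOQ is full. Each input is therefore matched in at most $3B<P$ slots per period. For the other slots, it may supply a packet to any of its VOQs at a full output. In this way the stocks of the full outputs can be raised as high as we like.

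**Filling one output.** We fill the outputs one at a time, beginning with those $(\sigma,x)$ for which $x\equiv0\pmod B$. Let $j=(\sigma,x)$ be the next one, and put $p=x\bmod B$.

First top up the stocks of the full outputs to $3P$. For the next two periods, supply nothing to those outputs and hold all other VOQs. Add one extra packet to each VOQ of $j$ as follows.

*First period: the hubs at which $j$ is slow.* Let such a hub open in slot $t_0$.

- If $p\ge1$, supply the extra packet for slot $t_0$. In that slot the hub serves an output $(\sigma',x')$ with $x'\equiv0\pmod B$. That output is full, so the hub's arrival is free.
- If $p=0$, supply the extra packet for slot $t_0-1$. In that slot the hub is not scheduled and $j$ is scheduled elsewhere. So the hub serves no held VOQ, and its arrival is again free.

In both cases the extra packet remains as stock.

We check that Fact 2 continues to apply. Once $j$ has entered the layer of the first stocked hub, it always has a packet at its target when it waits. Before that, it can be waiting with a positive stock only in slots $t_0,\dots,t_0+p-1$ of that first hub. The next hub at which $j$ is slow opens in slot $t_0+B+2L$, which is later. So in those slots $j$ can grant only to the first hub, and that hub is scheduled.

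*Second period: the other inputs of $j$.* Each input has an interval of at least $P-2B\ge B+1$ consecutive slots in which it is not scheduled. Output $j$ never waits for more than $B$ consecutive slots. So in each period there is a slot in which this input is not scheduled and $j$ is scheduled elsewhere. Supply the extra packet for that slot. As before, the input's arrival is free and the packet remains as stock. Fact 2 applies because $j$ has a packet at its target whenever it waits.

Output $j$ is now full, and the earlier full outputs are still full. After all outputs have been filled, top up every stock to $M$. The switch is then locked as required. $\blacksquare$

## Appendix B. Proof of Lemma 3

Let $\mathcal F_t$ be the history at the start of slot $t$, including $X(t)$. Put $2\eta=\kappa-\max_e(W\Lambda)_e>0$. Since $X$ is finite and ergodic, there is an $n$ such that, in every state and for every $e$,
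$$\frac1n\sum_{m=0}^{n-1}\mathbf E\bigl[(WA(t+m))_e\mid\mathcal F_t\bigr]\le\kappa-\eta.$$

Let $V(t)=\langle Q(t),WQ(t)\rangle\ge0$. Because $W$ is symmetric and the arrivals are bounded,
$$V(t+1)-V(t)=2\langle Q(t),W(A(t)-D(t))\rangle+O(1).$$
Sum this over $n$ slots and apply (2) in each. The difference $Q(t+m)-Q(t)$ is bounded for $m<n$, so
$$\mathbf E[V(t+n)-V(t)\mid\mathcal F_t]\le-2n\eta\|Q(t)\|+C$$
for a constant $C$ that does not depend on the state. Taking expectations and summing over $t<T$ gives
$$2n\eta\sum_{t<T}\mathbf E\|Q(t)\|\le CT+\sum_{t<n}\mathbf EV(t).$$
Dividing by $T$ proves stability. $\blacksquare$

## Appendix C. Proof of Lemma 5

We use a standard bound. Suppose indicators are revealed one at a time, and their conditional probabilities always sum to at most $\mu$. Then their sum $Y$ satisfies $\mathbf E4^Y\le e^{3\mu}$, and hence
$$\mathbf P(Y\ge5\mu)\le e^{-3\mu}.\tag{3}$$
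Note also that the assumption on $K$ implies $K\ge140r$.

Call iteration $l$ *ready* if two conditions hold at its start. First, all of $H_1,\dots,H_{l-1}$ are matched. Second, for each $m\ge l$, at least half of $H_m$ and at least half of $O_m$ are unmatched. Call iteration $l$ *crowded* if every unmatched input of $H_l$ receives at least $K/4$ grants. A crowded iteration matches all of $H_l$.

Declare *failure*, and stop counting, as soon as an iteration is not ready or its grants show that it is not crowded. Before failure, two estimates hold in iteration $l$.

- An unmatched output joined to $H_l$ has at least $n_l/2$ choices. It therefore grants into a given set of $n$ inputs with probability at most $2n/n_l$.
- Given the grants of a crowded iteration, each grant into $H_l$ is accepted with probability at most $4/K$.

There are three ways to fail.

**A ready iteration is not crowded.** At least $Kn_l/2$ outputs of $O_l$ choose independently among the at most $n_l$ unmatched inputs of $H_l$. Each such input receives a binomial number of these grants, with mean at least $K/2$. By the Chernoff bound, it receives fewer than $K/4$ with probability at most $e^{-K/16}$. The ladder has at most $2b^r$ inputs, and $b^r\le e^{K/32}$. So this kind of failure has probability at most
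$$2b^re^{-K/16}\le2e^{-K/32}\le\frac1{40K}.$$

**Half of $H_m$ is matched before iteration $m$.** At most $2Kn_m$ outputs are joined to $H_m$. For each of them, the conditional probabilities of granting into $H_m$ before iteration $m$ sum to at most
$$\sum_{l<m}\frac{2n_m}{n_l}\le\frac4b.\tag{4}$$
Apply (3) to these grants with $\mu=8Kn_m/b=n_m/10$. The probability that $H_m$ receives $n_m/2$ of them is at most $e^{-3n_m/10}\le e^{-K}$.

**Half of $O_m$ is matched before iteration $m$.** An output of $O_m$ can be matched in iteration $l<m$ in two ways. It may grant into $H_{l+1}\cup\dots\cup H_r$, a set of size at most $2n_l/b$, which has probability at most $4/b$. Or it may be accepted by an input of $H_l$.

In each iteration, first reveal an indicator for each grant of the first kind. Then reveal, for each input of $H_l$, the indicator that it accepts a member of $O_m$. Over all iterations, the conditional probabilities sum to at most
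$$r|O_m|\Bigl(\frac4b+\frac4K\Bigr)\le\frac{|O_m|}{10}.$$
By (3), this kind of failure also has probability at most $e^{-K}$.

Altogether, failure has probability at most $1/(40K)+2re^{-K}\le1/(2K)$.

Without failure, $z$ can be matched into $H_l$ only by granting there before iteration $l$, or by being accepted there in iteration $l$. By (4), the total probability is at most
$$\frac1{2K}+\frac4b+\frac4K\le\frac5K.$$
Finally, $z$ grants to a given input outside the ladder before failure with probability at most $\sum_l2/n_l\le4/b$. So it is matched to that input with probability at most $1/(2K)+4/b\le1/K$. $\blacksquare$
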